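\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[a4paper, total={7in, 10in}]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Pall}{\mathcal{P}}
\newcommand{\Pfr}{\mathcal{P}_{\mathrm{fr}}}
\newcommand{\Pmh}{\mathcal{P}_{\mathrm{mh}}}

\begin{document}

\begin{center}
{\Large\textbf{Sharp efficiency bounds for comparing paired event times\\ by competing risks}}

\vspace{3mm}
Claude. Autonomous unpublished manuscript
\end{center}

\hrule
\vspace{5mm}
\noindent\textbf{Abstract:} \citet{munko25} compare two event times of the same patient by reducing each censored pair to one competing risks observation. The reduction ignores what is learned about one time after the other has been censored. We determine how much precision can be lost in this way. The censoring times $(C_1,C_2)$ may have any joint distribution, provided that they are independent of the event times and that both reach a common follow-up horizon $\tau$ with probability $g>0$.

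Over the null distributions under which the two times are conditionally independent and identically distributed given an arbitrary frailty, the worst-case efficiency of the estimator is exactly
\[
\inf_{0<t<\tau}\ \tfrac12\big\{P(C_1\ge t\mid C_2\ge t)+P(C_2\ge t\mid C_1\ge t)\big\}.
\]
If only the second time is censored, this equals $(1+g)/2$, so no regular estimator can halve the asymptotic variance at such a distribution. The formula also holds for exchangeable pairs with monotone conditional hazards, if the first time is uncensored or the two censoring times have the same distribution. Without any assumption on the dependence, the worst case is $\inf_{0<t<\tau} P(\min_j C_j\ge t\mid \max_j C_j\ge t)$.

The companion estimator based on restricted mean survival times has no such guarantee. Its worst-case efficiency over the frailty class is zero unless the two censoring times coincide up to $\tau$.

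\vspace{5mm}
\hrule
\vspace{5mm}

\section{Introduction}

Trials of molecularly guided cancer therapy often use each patient as his or her own control. The progression-free time under the new therapy is compared with that under the preceding one, and the therapy counts as a success if the ratio exceeds a threshold $\delta$ \citep{vonhoff98}. Eligible patients are scarce, so it matters whether the analysis makes full use of their data.

\citet{munko25} gave asymptotically valid tests for this design under independent right-censoring. Building on \citet{dobler24}, they record for each pair which event came first and when, and then apply the Aalen--Johansen estimator. A pair is treated as censored as soon as one member is censored while both are event-free. If the other member is later seen to have an event, that information is dropped. In the oncology design it is always available, because the first time is known in advance. This raises the question of how much could be gained by any other method.

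In principle, semiparametric theory provides the answer. When one time is uncensored, the information bound follows from \citet{robins92}, and \citet{chen23} proposed a kernel estimator which uses the first time of censored patients. When both times are censored, efficient and locally efficient estimators exist \citep{vdl96,quale06}, but the bound is defined through the inverse of an integral operator. It is explicit only in special cases, notably under complete independence \citep{gill95}. More recently, \citet{mao26} studied the efficiency of the Aalen--Johansen estimator relative to the multistate data from which it is computed, and \citet{xu26} derived a bound for the Mann--Whitney probability of two censored populations with covariates. For pairs, the within-pair comparison goes back at least to \citet{holt74}. To our knowledge, none of this work quantifies the largest loss caused by the reduction when the dependence within pairs is unknown.

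We therefore ask for the worst-case efficiency over a nonparametric class of distributions, as \citet{hodges56} did for rank tests. Although the information bound has no closed form in general, its worst-case ratio to the variance of the estimator does. For shared frailty models we find this ratio for every bivariate censoring distribution. It is the smallest value over time of an elementary measure of overlap between the two observation periods. A second argument, which uses no latent variable, gives the same value under monotone conditional hazards in the two standard censoring designs.

Section~\ref{sec:model} sets up the model and the notion of efficiency. Section~\ref{sec:bounds} contains the lower bounds, the examples that attain them, and the contrasting result for restricted mean survival times (RMSTs). In Section~\ref{sec:num} we evaluate the bound in the simulation design of \citet{munko25}, and Section~\ref{sec:disc} discusses its scope. The proofs are collected in the appendix.

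\section{Model and Motivation}\label{sec:model}

Let $T_1,T_2$ be positive event times and let $\delta>0$. Follow-up ends at $\tau_1$ and $\tau_2$, where $\delta\tau_1=\tau_2=:\tau<\infty$ as in the simulations and the data analysis of \citet{munko25}. Put
\[
X_1=\min(\delta T_1,\tau),\qquad X_2=\min(T_2,\tau),
\]
and let $P$ be the distribution of $X=(X_1,X_2)$. Atoms are allowed. The censoring times $C=(C_1,C_2)\in[0,\infty]^2$ are measured on the scale of $X$ and are independent of $X$. We observe $n$ independent copies of
\[
O=(Y_1,\Delta_1,Y_2,\Delta_2),\qquad Y_j=\min(X_j,C_j),\quad \Delta_j=1\{X_j\le C_j\}.
\]
The main model of \citet{munko25} has $C_1=\infty$. The general case is that of their Remark~1.

The subscripts $\wedge$ and $\vee$ denote the minimum and the maximum of a pair. We write
\[
G_j(t)=P(C_j\ge t),\qquad G_\wedge(t)=P(C_\wedge\ge t),\qquad G_\vee(t)=P(C_\vee\ge t),\qquad g=G_\wedge(\tau).
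\]
These functions are left-continuous, and $G_1+G_2=G_\wedge+G_\vee$. With $\xi=\operatorname{sign}(X_2-X_1)$ and $W=(1+\xi)/2$, the relative treatment effect is
\[
\theta=\E[W]=P(X_2>X_1)+\tfrac12P(X_2=X_1).
\]

\begin{assumption}\label{ass}
We have $g>0$, $P(X_\wedge=\tau)>0$ and $P(X_1\ne X_2)>0$.
\end{assumption}

The first two conditions are the positivity conditions of \citet{munko25}, and the third excludes a zero variance. Throughout, the distribution of $C$ is fixed with $g>0$, and $\Pall$ is the set of all $P$ satisfying Assumption~\ref{ass}.

\paragraph{Competing risks estimator.} Let $\widehat\theta$ be the Aalen--Johansen estimator of \citet{munko25}. By their Theorem~1, $\sqrt n(\widehat\theta-\theta)$ is asymptotically $\mathcal N(0,\sigma^2)$. If $(X_1,X_2)$ is exchangeable, then $\theta=1/2$ and their variance formula simplifies to
\begin{equation}\label{eq:sigma}
\sigma^2=\frac14\,\E\left[\frac{\xi^2}{G_\wedge(X_\wedge)}\right];
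\end{equation}
see Section~\ref{app:prelim}. Their asymptotic and randomization tests of $H_0:\theta\le\theta_0$ are both based on the studentized $\widehat\theta$.

\paragraph{Information bound.} For a square-integrable function $s$ of $X$ with mean zero, put $I(s)=\E[(\E[s\mid O])^2]$. The semiparametric variance bound for $\theta$ and the efficiency of $\widehat\theta$ are
\begin{equation}\label{eq:bound}
\sigma_*^2=\sup_s\big\{2\,\E[sW]-I(s)\big\},\qquad e(P)=\frac{\sigma_*^2}{\sigma^2}.
\end{equation}
For bounded $s$, define local alternatives by $\mathrm dP_{n,s}=(1+n^{-1/2}s)\dd P$. An estimator is \emph{regular} at $P$ if its error, multiplied by $\sqrt n$, has the same limit distribution under all of these sequences. The next lemma is standard and explains the meaning of $e(P)$. In it, $\Phi$ is the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

\begin{lem}\label{lem:meaning}
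Let $P\in\Pall$.
\begin{enumerate}
\item[(a)] The estimator $\widehat\theta$ is regular at $P$. The limit distribution of every estimator that is regular at $P$ has variance at least $\sigma_*^2$.
\item[(b)] Let $\theta(P)=\theta_0$ and $h,\eta>0$. Both tests of \citet{munko25} have limiting power $\Phi(h/\sigma-z_{1-\alpha})$ along every sequence $P_{n,s}$ with $\theta(P_{n,s})=\theta_0+h/\sqrt n$. Along one such sequence, every test of asymptotic level $\alpha$ has limiting power at most $\Phi(h/\sigma_*-z_{1-\alpha})+\eta$.
\end{enumerate}
Both bounds apply even to procedures that know the distribution of $C$.
\end{lem}

Thus a competitor needs asymptotically at least $e(P)\,n$ patients to guarantee the local power that these tests achieve with $n$ patients.

\section{Efficiency Bounds}\label{sec:bounds}

Our results are expressed through three measures of overlap between the events $\{C_1\ge t\}$ and $\{C_2\ge t\}$:
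\[
K(t)=\frac12\left\{\frac{G_\wedge(t)}{G_1(t)}+\frac{G_\wedge(t)}{G_2(t)}\right\},\qquad
D(t)=\frac{2G_\wedge(t)}{G_1(t)+G_2(t)},\qquad
J(t)=\frac{G_\wedge(t)}{G_\vee(t)}.
\]
They are known elsewhere as the Kulczy\'nski, Dice and Jaccard coefficients, and they satisfy $1\ge K\ge D\ge J\ge g$ on $(0,\tau)$. Their infima over $(0,\tau)$ are denoted by $K_*$, $D_*$ and $J_*$.

\subsection{Shared frailty models}

Let $\Pfr$ consist of all $P\in\Pall$ under which $X_1$ and $X_2$ are conditionally independent and identically distributed given some random element $U$. Neither the distribution of $U$ nor its effect on the event times is restricted. The class contains the null distributions, in which $\delta T_1$ and $T_2$ have the same conditional law, of all shared proportional hazards and accelerated failure time frailty models satisfying Assumption~\ref{ass}.

\begin{theorem}\label{thm:frailty}
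For every $P\in\Pfr$,
\begin{equation}\label{eq:main}
\sigma_*^2\ \ge\ \frac14\,\E\left[\frac{\xi^2}{2}\left\{\frac1{G_1(X_\wedge)}+\frac1{G_2(X_\wedge)}\right\}\right].
\end{equation}
In particular, $e(P)\ge K_*$.
\end{theorem}

Compared with \eqref{eq:sigma}, the best that any method can achieve is to replace the weight $1/G_\wedge$ by the average of the two marginal weights. The frailty does not appear in the bound. The proof reveals $U$ to the statistician and perturbs the hazard of each member only while its partner is event-free, as in the model of \citet{freund61}. Each of the two perturbations is then hidden by a single censoring time, which avoids inverting the information operator.

The bound cannot be improved for any censoring distribution.

\begin{theorem}\label{thm:sharp}
Let $X_1,X_2$ be independent. Suppose that each equals $\tau$ with probability $1-\varepsilon\in(0,1)$ and otherwise follows a distribution $H$ on $(0,\tau)$.
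\begin{enumerate}
\item[(a)] If $H$ is the point mass at $t$, then equality holds in \eqref{eq:main} and $e(P)=K(t)$. There is an estimator, regular at all distributions in $\Pall$ and not using the distribution of $C$, whose asymptotic variance at $P$ is $K(t)\sigma^2$.
\item[(b)] For every $H$, the ratio of the two sides of \eqref{eq:main} tends to one as $\varepsilon\to0$.
\end{enumerate}
Consequently,
\[
\inf_{P\in\Pfr}e(P)=K_*,
\]
and the infimum does not change if the marginals are required to be continuous on $(0,\tau)$.
\end{theorem}

Table~\ref{tab:designs} lists four designs. In the last three, $K_*$ is the arithmetic, the geometric and the harmonic mean of $g$ and $1$, respectively. The harmonic mean is the smallest value possible for a given $g$, because $K\ge D\ge 2G_\wedge/(1+G_\wedge)$.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Censoring design & $K_*$ (over $\Pfr$ or $\Pmh$) & $J_*$ (over $\Pall$)\\
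\hline
$C_1=C_2$ & $1$ & $1$\\
$C_1=\infty$ & $(1+g)/2$ & $g$\\
$C_1,C_2$ independent and identically distributed & $\sqrt g$ & $\sqrt g/(2-\sqrt g)$\\
$G_1=G_2$, never both censored before $\tau$ & $2g/(1+g)$ & $g$\\
\hline
\end{tabular}
\caption{Exact worst-case efficiencies of $\widehat\theta$ by Theorems~\ref{thm:frailty}--\ref{thm:all}. The class $\Pmh$ is defined in Section~\ref{sec:mh}.}
\label{tab:designs}
\end{table}

In the oncology design $C_1=\infty$, inequality \eqref{eq:main} reads
\begin{equation}\label{eq:half}
\sigma_*^2\ \ge\ \tfrac12\big(\sigma^2+\Var(W)\big).
\end{equation}
Since $\Var(W)$ is the variance without censoring, at most half of the variance added by censoring can be recovered.

\subsection{Monotone conditional hazards}\label{sec:mh}

Dependence between consecutive event times need not arise from a latent variable. A more direct assumption is that a longer first time does not raise the hazard of the second. Let $\Pmh$ consist of all exchangeable $P\in\Pall$ with the following property: for each $c\in[0,\tau)$, given $X_\wedge>c$, the conditional distribution of $X_2$ given $X_1=x$ is stochastically nondecreasing in $x$.

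This property holds if the conditional hazard rate of $T_2$ given $T_1=x$ is nonincreasing in $x$. In particular, it holds if the joint density is totally positive of order two.

The class $\Pmh$ is not contained in $\Pfr$. For instance, truncate at $\tau$ a pair that is uniformly distributed on $\{x\in(0,2\tau)^2:|x_1-x_2|<\tau/3\}$; its density is totally positive of order two. Let $f$ take the values $1,-1,1$ on short intervals of equal length around $\tau/4,\tau/2,3\tau/4$, and zero elsewhere. Then $\E[f(X_1)f(X_2)]<0$, which is impossible in $\Pfr$.

\begin{theorem}\label{thm:mh}
For every $P\in\Pmh$,
\begin{equation}\label{eq:dice}
\sigma_*^2\ \ge\ \frac14\,\E\left[\frac{2\xi^2}{G_1(X_\wedge)+G_2(X_\wedge)}\right].
\end{equation}
If $C_1=\infty$, then the stronger inequality \eqref{eq:main} holds. Hence
\[
D_*\ \le\ \inf_{P\in\Pmh}e(P)\ \le\ K_*,
\]
and the infimum equals $K_*$ if $C_1=\infty$ or $G_1=G_2$.
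\end{theorem}

The key step is Lemma~\ref{lem:three}. It shows that one member of such a pair explains at most half of the variance of the sign $\xi$, even if the sign is weighted by a nonnegative nondecreasing function of $X_\wedge$.

\subsection{Arbitrary dependence}

Some form of positive dependence is needed for these guarantees. The next theorem covers all marginal distributions and all values of $\theta$. Its lower bound follows from the classical theory of monotone censoring.

\begin{theorem}\label{thm:all}
We have $\inf_{P\in\Pall}e(P)=J_*$, and the infimum over the exchangeable $P\in\Pall$ is the same. In particular, $\widehat\theta$ is efficient at every $P\in\Pall$ if and only if $\min(C_1,\tau)=\min(C_2,\tau)$ almost surely.
\end{theorem}

For $C_1=\infty$, the worst-case efficiency therefore tends to zero with $g$ over $\Pall$, whereas it stays above $1/2$ over $\Pfr\cup\Pmh$.

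\subsection{Restricted mean survival times}

Let $\delta=1$. The second effect measure of \citet{munko25} is the RMST difference $\E[X_2-X_1]$, which they estimate by integrating two marginal Kaplan--Meier curves. Let $e_{\mathrm{diff}}(P)$ be the efficiency of this estimator. It is defined as in \eqref{eq:bound}, with $X_2-X_1$ in place of $W$ and the asymptotic variance of this estimator in place of $\sigma^2$.

\begin{theorem}\label{thm:rmst}
If $P(\min(C_1,\tau)\ne\min(C_2,\tau))>0$, then $\inf_{P\in\Pfr}e_{\mathrm{diff}}(P)=0$.
\end{theorem}

For equal marginals, the linearization of the log-ratio of the RMSTs is proportional to that of their difference, so the result also applies to the ratio. The two effect measures thus behave very differently. An arbitrarily small amount of one-sided censoring can cost the RMST estimator almost all of its efficiency, while $e(P)$ stays close to one.

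\section{Numerical illustration}\label{sec:num}

Consider the null scenario in the simulation study of \citet{munko25}, with $\delta=1$, $\tau=1.2$ and $C_1=\infty$. The joint survival function of $(T_1,T_2)$ is $\exp\{-(t_1^{1/\nu}+t_2^{1/\nu})^\nu\}$, and $C_2$ is exponential with rate $\lambda$. This is a positive stable frailty model \citep{hougaard86}, so \eqref{eq:half} applies. Since $\min(T_1,T_2)$ is exponential with rate $a=2^\nu$,
\[
4\Var(W)=1-\exp(-a\tau),\qquad 4\sigma^2=\frac{a}{a-\lambda}\big(1-\exp\{-(a-\lambda)\tau\}\big).
\]
Table~\ref{tab:sim} gives the resulting bounds. In these settings, no competitor can asymptotically save more than $11\%$ of the patients under medium censoring or more than $20\%$ under heavy censoring.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
 & $\nu=1$ & $\nu=0.8$ & $\nu=0.6$ & $\nu=0.4$\\
\hline
$\lambda=1/2$ & 0.908 & 0.903 & 0.898 & 0.894\\
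$\lambda=1$ & 0.825 & 0.816 & 0.808 & 0.802\\
\hline
\end{tabular}
\caption{Lower bounds for $e(P)$ from \eqref{eq:half}, rounded down.}
\label{tab:sim}
\end{table}

\section{Discussion}\label{sec:disc}

The cost of the competing risks reduction is governed by the overlap of the two observation periods. In the design for which \citet{munko25} proposed it, the cost is bounded by a factor of two at the null distributions in $\Pfr\cup\Pmh$, and it is much smaller in their simulated null scenarios. More can be gained when the two members of a pair are often censored at different times. The RMST procedures leave the most room for improvement.

The results are first-order asymptotic and rely on independent censoring and a common horizon. Theorems~\ref{thm:frailty} and~\ref{thm:mh} concern exchangeable distributions, and hence the power against local alternatives to $\theta=1/2$. For other values of $\theta$ we only have Theorem~\ref{thm:all}. We have not determined whether the infimum over $\Pmh$ equals $K_*$ when both times are censored and $G_1\ne G_2$.

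\appendix
\section{Proofs}

\subsection{Preliminaries and proof of Lemma~\ref{lem:meaning}}\label{app:prelim}

Write $\mathcal F^j_t=\sigma(1\{X_j\le u\}:u\le t)$. Given $C=(c_1,c_2)$, the observation $O$ generates $\mathcal F^1_{c_1}\vee\mathcal F^2_{c_2}$. We use the following three consequences of \eqref{eq:bound}.
\begin{enumerate}
\item[(F1)] If $\E[sW]=v$ and $I(s)\le v$ for some $s$, then $\sigma_*^2\ge v$.
\item[(F2)] By Jensen's inequality, $I(s)\le\E[(\E[s\mid O,C])^2]$.
\item[(F3)] If $\psi$ is a square-integrable function of $O$ with $\E[\psi\mid X]=W-\theta$, then $\sigma_*^2\le\E[\psi^2]$. Indeed, $\E[sW]=\E[\psi\,\E[s\mid O]]$, and so $2\E[sW]-I(s)\le\E[\psi^2]$.
\end{enumerate}

We first rewrite the influence function of $\widehat\theta$. Let $S(t)=P(X_\wedge>t)$ and $\bar w(t)=\E[W\mid X_\wedge>t]$ for $t<\tau$. The event types $m=1,2,3$ correspond to the values $w_m=0,1,\frac12$ of $W$. Let $A_m$ be their cumulative hazards and $M_m^*$ the corresponding martingales of the uncensored competing risks data. Then
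\[
L(t):=\E[W\mid\mathcal F_t^1\vee\mathcal F_t^2]=W1\{X_\wedge\le t\}+\bar w(t)1\{X_\wedge>t\}
=\theta+\sum_{m=1}^3\int_{(0,t]}(w_m-\bar w)\dd M^*_m
\]
for $t<\tau$. Moreover $L(\tau-)=L(\tau)=W$, because $W=\frac12$ on $\{X_\wedge=\tau\}$.

\citet[Appendix~A.1]{munko25} show that $\widehat\theta$ is a Hadamard differentiable function of the three Nelson--Aalen estimators. Their expression for the derivative contains the term $\int_{(u,\tau]}S_-\dd(A_2+\frac12A_3)$, which equals $\bar w(u)S(u)$. It therefore reduces to $\sum_m\int_{(0,\tau)}S_-(w_m-\bar w)\dd\alpha_m$ in direction $(\alpha_1,\alpha_2,\alpha_3)$. The point $\tau$ does not contribute, since the jumps of $(A_1,A_2,A_3)$ and of their estimators at $\tau$ equal $(0,0,1)$ with probability tending to one.

The Nelson--Aalen estimators have the influence functions $\int 1\{C_\wedge\ge u\}\{S_-(u)G_\wedge(u)\}^{-1}\dd M_m^*(u)$; see \citet[Chapter~IV]{andersen93}. Hence $\widehat\theta$ is asymptotically linear, with influence function and variance
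\begin{equation}\label{eq:if}
\varphi=\int_{(0,\tau)}\frac{1\{C_\wedge\ge u\}}{G_\wedge(u)}\dd L(u),\qquad
\sigma^2=\int_{(0,\tau)}\frac{\mathrm dQ}{G_\wedge},\qquad\text{where } Q(t)=\Var(L(t)).
\end{equation}
Note that $\E[\varphi\mid X]=W-\theta$. Under exchangeability, $\bar w=\frac12$ and $Q(t)=\frac14\E[\xi^2 1\{X_\wedge\le t\}]$, which gives \eqref{eq:sigma}.

\begin{proof}[Proof of Lemma~\ref{lem:meaning}]
Under $P_{n,s}$, the distribution of $O$ has density $1+n^{-1/2}\E[s\mid O]$ with respect to its distribution under $P$. This submodel is locally asymptotically normal with information $I(s)$, and
\[
\sqrt n\{\theta(P_{n,s})-\theta(P)\}=\E[sW]=\E\big[\varphi\,\E[s\mid O]\big].
\]
By Le Cam's third lemma, $\widehat\theta$ is regular. The identity also shows that $I(s)>0$ whenever $\E[sW]\neq0$.

Bounded functions are dense in $L^2$, and we may optimize over multiples of $s$ in \eqref{eq:bound}. Thus $\sigma_*^2$ is the supremum of $\E[sW]^2/I(s)$ over bounded $s$ with $\E[sW]\ne0$. Part (a) now follows from the convolution theorem \citep[Theorem~8.8]{vdv98}, applied to each submodel.

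For (b), the variance estimator is consistent and the randomization quantile converges to $z_{1-\alpha}$ in probability by \citet[Theorems~2 and~3 and their proofs]{munko25}. Both facts persist under the contiguous sequence $P_{n,s}$, which yields the stated power. By local asymptotic normality and the Neyman--Pearson lemma, any test of asymptotic level $\alpha$ has limiting power at most $\Phi(I(s)^{1/2}-z_{1-\alpha})$. It remains to choose a bounded $s$ with $\E[sW]=h$ and $I(s)$ close to $h^2/\sigma_*^2$.
\end{proof}

We also need the usual bound for a single censoring time \citep[cf.][]{robins92}.

\begin{lem}\label{lem:mono}
Let $(\mathcal G_t)_{t\ge0}$ be a right-continuous filtration with $\mathcal G_\tau=\sigma(X)$. Let $\Gamma$ be a function of $C$ with $P(\Gamma\ge\tau)>0$. Suppose that, given $C=c$, the observation $O$ is $\mathcal G_{\Gamma(c)}$-measurable. Then
\[
\sigma_*^2\ge q(0)+\int_{(0,\tau]}\frac{\mathrm dq(t)}{P(\Gamma\ge t)},\qquad\text{where } q(t)=\Var(\E[W\mid\mathcal G_t]).
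\]
\end{lem}

\begin{proof}
Denote the right-hand side by $v$. Put $b(t)=1/P(\Gamma\ge t)$, $N(t)=\E[W-\theta\mid\mathcal G_t]$ and $s=N(0)+\int_{(0,\tau]}b\dd N$. The martingale isometry gives $\E[sW]=v$. Given $C=c$, the second moment of $\E[s\mid O,C]$ is at most
\[
\E\big[(\E[s\mid\mathcal G_{\Gamma(c)}])^2\big]=q(0)+\int_{(0,\tau]}1\{\Gamma(c)\ge t\}\,b(t)^2\dd q(t).
\]
Averaging over $c$ and using (F2) gives $I(s)\le v$. Now apply (F1).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frailty}}

We may take $(U,X)$ to be independent of $C$. Let $F_U$ and $\Lambda_U$ be the conditional distribution function and cumulative hazard of $X_j$ given $U$. Put $R_j(u)=1\{X_j\ge u\}$ and
\[
M_j(t)=1\{X_j\le t\}-\int_{(0,t]}R_j\dd\Lambda_U .
\]
Given $U$, the processes $M_1$ and $M_2$ are independent square-integrable martingales. In their joint filtration they are therefore orthogonal, and $\mathrm d\langle M_j\rangle=R_j(1-\Delta\Lambda_U)\dd\Lambda_U$ \citep[Chapter~II]{andersen93}.

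For bounded measurable $f$, define
\[
\xi_1[f]=\int_{(0,\tau]}fR_2\dd M_1,\qquad \xi_2[f]=\int_{(0,\tau]}fR_1\dd M_2.
\]
For $f=1$ the two compensator terms are equal. Hence
\begin{equation}\label{eq:split}
\xi_1[1]-\xi_2[1]=1\{X_1\le X_2\}-1\{X_2\le X_1\}=\xi .
\end{equation}
Since $\E[R_1R_2\mid U](1-\Delta\Lambda_U)\dd\Lambda_U=(1-F_U)\dd F_U$, we have for bounded measurable $f,\tilde f$ that
\begin{equation}\label{eq:iso}
\E\big[\xi_j[f]\,\xi_j[\tilde f]\big]=\E\int f\tilde f\,(1-F_U)\dd F_U=\tfrac12\E\big[\xi^2f(X_\wedge)\tilde f(X_\wedge)\big],\qquad
\E\big[\xi_1[f]\,\xi_2[\tilde f]\big]=0 .
\end{equation}

Let $b_j=1/G_j$, and let $v$ be the right-hand side of \eqref{eq:main}. Define
\[
s_0=\tfrac12\big(\xi_1[b_1]-\xi_2[b_2]\big),\qquad s=\E[s_0\mid X].
\]
Then $s$ has mean zero, and \eqref{eq:split} and \eqref{eq:iso} yield
\[
\E[sW]=\tfrac12\E[s_0\xi]=\tfrac18\E\big[\xi^2\{b_1(X_\wedge)+b_2(X_\wedge)\}\big]=v .
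\]

To bound the information, note that $\E[s\mid O,C]=\E[s_0\mid O,C]$, because $U$ and $C$ are independent given $X$. Fix $C=(c_1,c_2)$. Given $(U,X_2)$, the integrand $b_1R_2$ is deterministic and $M_1$ is a martingale with respect to $(\mathcal F^1_t)$. Thus
\[
\E\big[\xi_1[b_1]\bigm| U,X_2,\mathcal F^1_{c_1}\big]=\xi_1[b_11_{[0,c_1]}].
\]
The conditioning $\sigma$-field contains that of $O$. So $\xi_1[b_1]$ and $\xi_1[b_11_{[0,c_1]}]$ have the same conditional expectation given $O$. The same argument applies to $\xi_2[b_2]$ with $c_2$. By Jensen's inequality and \eqref{eq:iso},
\begin{align*}
\E\big[(\E[s\mid O,C])^2\bigm| C=(c_1,c_2)\big]
&\le\tfrac14\E\Big[\big(\xi_1[b_11_{[0,c_1]}]-\xi_2[b_21_{[0,c_2]}]\big)^2\Big]\\
&=\tfrac18\sum_{j=1}^2\E\big[\xi^2\,b_j(X_\wedge)^2\,1\{X_\wedge\le c_j\}\big].
\end{align*}
Averaging over $C$ replaces the indicator by $G_j(X_\wedge)=1/b_j(X_\wedge)$. Hence $I(s)\le v$ by (F2), and (F1) proves \eqref{eq:main}.

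Finally, $(b_1+b_2)/2=K/G_\wedge$, and $\xi\ne0$ implies $0<X_\wedge<\tau$. Comparison with \eqref{eq:sigma} gives $e(P)\ge K_*$. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

(a) Put $B_j=1\{X_j=t\}-\varepsilon$. Then $\xi=B_1-B_2$, and \eqref{eq:sigma} gives $\sigma^2=\varepsilon(1-\varepsilon)/\{2G_\wedge(t)\}$. The event $\{C_j\ge t\}$ equals $\{Y_j\ge t\}$, and $B_j$ is observed on it. Thus
\[
\psi=\frac12\left\{\frac{B_11\{C_1\ge t\}}{G_1(t)}-\frac{B_21\{C_2\ge t\}}{G_2(t)}\right\}
\]
is a function of $O$ with $\E[\psi\mid X]=W-\theta$. By the independence of $B_1$ and $B_2$,
\[
\E[\psi^2]=\frac{\varepsilon(1-\varepsilon)}4\left\{\frac1{G_1(t)}+\frac1{G_2(t)}\right\}=K(t)\sigma^2 .
\]
This is the right-hand side of \eqref{eq:main}, so equality follows from (F3).

For the estimator, let $\widehat p_j$ be the proportion of observations with $(Y_j,\Delta_j)=(t,1)$ among those with $Y_j\ge t$. Use $(1+\widehat p_1-\widehat p_2)/2$ if all uncensored times lie in $\{t,\tau\}$, and use $\widehat\theta$ otherwise.

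If a distribution is not concentrated on $\{t,\tau\}^2$, then this estimator equals $\widehat\theta$ with probability tending to one, also under contiguous alternatives. It is therefore regular there. If the distribution is concentrated on $\{t,\tau\}^2$, then the delta method shows that its influence function is $\psi$, with each $B_j$ centered at its own mean. Regularity follows from Le Cam's third lemma as in the proof of Lemma~\ref{lem:meaning}.

(b) Let $G(x_1,x_2)=P(C_1\ge x_1,C_2\ge x_2)$, which is at least $g$ on $[0,\tau]^2$. We have $\xi=1\{X_1<\tau\}-1\{X_2<\tau\}+\xi1\{X_\vee<\tau\}$. Hence
\[
\psi=\frac12\left\{\frac{\Delta_11\{X_1<\tau\}}{G_1(X_1)}-\frac{\Delta_21\{X_2<\tau\}}{G_2(X_2)}+\frac{\Delta_1\Delta_2\,\xi\,1\{X_\vee<\tau\}}{G(X_1,X_2)}\right\}
\]
is a bounded function of $O$ with $\E[\psi\mid X]=W-\theta$. The third term and all cross products vanish outside the event $\{X_\vee<\tau\}$, which has probability $\varepsilon^2$. Therefore
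\[
\E[\psi^2]=\frac\varepsilon4\int(b_1+b_2)\dd H+O(\varepsilon^2).
\]
The right-hand side of \eqref{eq:main} has the same expansion, so (F3) proves (b).

Theorem~\ref{thm:frailty} and part (a) give $\inf_{\Pfr}e=K_*$. For continuous marginals, note that $\sigma^2=\frac\varepsilon2\int G_\wedge^{-1}\dd H+O(\varepsilon^2)$. Take $H$ uniform on $(t-\eta,t)$, and let first $\varepsilon\to0$ and then $\eta\to0$. By left-continuity, $e(P)\to K(t)$. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:mh}}

\begin{lem}\label{lem:three}
Let $(X_1,X_2)$ be an exchangeable pair of real random variables such that $X_2$ is stochastically nondecreasing in $X_1$. Then, for every bounded nondecreasing function $\beta\ge0$,
\[
\E\Big[\big(\E[\beta(X_\wedge)\,\xi\mid X_1]\big)^2\Big]\le\tfrac12\,\E\big[\beta(X_\wedge)^2\xi^2\big].
\]
\end{lem}

\begin{proof}
Let $\bar F(y\mid x)=P(X_2>y\mid X_1=x)$ and $\bar F_-(y\mid x)=P(X_2\ge y\mid X_1=x)$. Both are nondecreasing in $x$. Put $r(x)=\bar F(x\mid x)$ and $r_-(x)=\bar F_-(x\mid x)$.

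For an interval $B$ that is unbounded above, let $\phi_B(x)=\E[\xi1\{X_\wedge\in B\}\mid X_1=x]$. If $x\in B$, then $\phi_B(x)=r(x)-P(X_2\in B,\,X_2<x\mid X_1=x)$, and so
\begin{equation}\label{eq:phi}
r(x)+r_-(x)-1\le\phi_B(x)\le r(x).
\end{equation}

Let $B'\subset B$ be another such interval, and let $A=\{X_1\in B',\,X_1<X_2\}$. On $A$, both $X_1$ and $X_2$ lie in $B$. Exchangeability and \eqref{eq:phi} give
\begin{align}
\E[\phi_B(X_1)\phi_{B'}(X_1)]&=\E\big[\phi_B(X_1)\,\xi\,1\{X_\wedge\in B'\}\big]
=\E\big[1_A\{\phi_B(X_1)-\phi_B(X_2)\}\big]\nonumber\\
&\le P(A)+\E\big[1_A\{r(X_1)-r(X_2)-r_-(X_2)\}\big].\label{eq:edge}
\end{align}

We show that the last expectation is not positive. Let $X_2'$ be a conditionally independent copy of $X_2$ given $X_1$. Then
\begin{align*}
\E[1_A\,r(X_1)]&=P(X_1\in B',\,X_1<X_2,\,X_1<X_2')\\
&=P(X_1\in B',\,X_1<X_2<X_2')+P(X_1\in B',\,X_1<X_2'\le X_2)\\
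&=\E\big[1_A\{\bar F(X_2\mid X_1)+\bar F_-(X_2\mid X_1)\}\big]\\
&\le\E\big[1_A\{r(X_2)+r_-(X_2)\}\big].
\end{align*}
The third line interchanges $X_2$ and $X_2'$ in the second probability. The fourth line uses monotonicity and $X_1<X_2$ on $A$.

As $P(A)=\frac12\E[\xi^21\{X_\wedge\in B'\}]$, inequality \eqref{eq:edge} becomes
\[
\E[\phi_B(X_1)\phi_{B'}(X_1)]\le\tfrac12\E\big[\xi^2\,1\{X_\wedge\in B\}\,1\{X_\wedge\in B'\}\big].
\]
This statement is symmetric in $B$ and $B'$. Apply it to the nested sets $B=\{\beta>y\}$ and $B'=\{\beta>y'\}$, and integrate over $y,y'>0$.
\end{proof}

\paragraph{Proof of \eqref{eq:dice}.} Let $\beta=2/(G_1+G_2)$ on $[0,\tau]$, continued as a constant beyond $\tau$. Put $s=\frac12\beta(X_\wedge)\xi$. Then $s$ has mean zero, and $v=\E[sW]$ is the right-hand side of \eqref{eq:dice}.

Fix $C=(c_1,c_2)$. By exchangeability we may assume that $c_2\le c_1$. The event $\{X_\wedge\le c_2\}$ is observed, and so is the value of $s$ on this event. It contributes $\E[s^21\{X_\wedge\le c_2\}]$ to the second moment of $\E[s\mid O,C]$.

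Suppose that the complement has positive probability, and work conditionally on $X_\wedge>c_2$. Let $\tilde X_j=X_j$ if $X_j\le c_1$, and $\tilde X_j=\tau+1$ otherwise. Observing $O$ is now equivalent to observing $\tilde X_1$. With $\tilde\xi=\operatorname{sign}(\tilde X_2-\tilde X_1)$, we have
\[
s=s1\{X_\wedge\le c_1\}+s1\{X_\wedge>c_1\},\qquad s1\{X_\wedge\le c_1\}=\tfrac12\beta(\tilde X_\wedge)\tilde\xi .
\]
The term $s1\{X_\wedge>c_1\}$ vanishes unless $\tilde X_1=\tau+1$, and it has mean zero by exchangeability. Its conditional expectation given $\tilde X_1$ is therefore zero.

The pair $(\tilde X_1,\tilde X_2)$ is exchangeable. It inherits stochastic monotonicity from the definition of $\Pmh$, since the same nondecreasing map is applied to both coordinates. By Lemma~\ref{lem:three}, the event $\{X_\wedge>c_2\}$ contributes at most $\frac12\E[s^21\{c_2<X_\wedge\le c_1\}]$. In total,
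\[
\E\big[(\E[s\mid O,C])^2\bigm| C=(c_1,c_2)\big]\le\tfrac12\E\big[s^2\big(1\{X_\wedge\le c_1\}+1\{X_\wedge\le c_2\}\big)\big].
\]
Averaging over $C$ gives $I(s)\le\E[s^2/\beta(X_\wedge)]=v$. Now (F1) proves \eqref{eq:dice}.

\paragraph{The case $C_1=\infty$.} Apply Lemma~\ref{lem:mono} with $\mathcal G_t=\sigma(X_1)\vee\mathcal F_t^2$ and $\Gamma=C_2$. Let $\mu$ be the measure on $[0,\tau)$ with $1/G_2(t)=1+\mu([0,t))$ for $t\le\tau$. By Fubini's theorem, the bound in the lemma becomes
\[
\sigma_*^2\ge q(\tau)+\int_{[0,\tau)}\{q(\tau)-q(c)\}\,\mu(\mathrm dc),\qquad q(\tau)=\tfrac14\E[\xi^2].
\]
On $\{X_\wedge\le c\}$, the sign $\xi$ is determined by $\mathcal G_c$. On the complement, $\mathcal G_c$ reveals only $X_1$. Lemma~\ref{lem:three} with $\beta=1$, applied conditionally on $X_\wedge>c$, therefore yields
\[
4\{q(\tau)-q(c)\}=\E\Big[\big\{\xi^2-(\E[\xi\mid X_1,X_\wedge>c])^2\big\}1\{X_\wedge>c\}\Big]\ge\tfrac12\E\big[\xi^21\{X_\wedge>c\}\big].
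\]
Hence $4\sigma_*^2\ge\E[\xi^2]+\frac12\E[\xi^2\{1/G_2(X_\wedge)-1\}]$, which is \eqref{eq:main} with $G_1=1$.

\paragraph{The infimum.} Inequality \eqref{eq:dice} gives $e(P)\ge D_*$, and \eqref{eq:main} gives $e(P)\ge K_*$ if $C_1=\infty$. The distributions in Theorem~\ref{thm:sharp} belong to $\Pmh$, so the infimum is at most $K_*$. Finally, $D=K$ if $G_1=G_2$. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:all}}

Apply Lemma~\ref{lem:mono} with $\mathcal G_t=\mathcal F^1_t\vee\mathcal F^2_t$ and $\Gamma=C_\vee$. Then $q=Q$, and \eqref{eq:if} gives
\[
\sigma_*^2\ge\int_{(0,\tau)}\frac{\mathrm dQ}{G_\vee}\ge J_*\,\sigma^2 .
\]

Conversely, let $0<t'<t<\tau$, and let $X$ be uniformly distributed on the three points $(t',t)$, $(t,t')$ and $(\tau,\tau)$. This distribution is exchangeable, and $\sigma^2=1/\{6G_\wedge(t')\}$.

Let $A$ be the event that at least one uncensored time below $\tau$ is observed. On $A$, the observation determines $X$. Moreover, $P(A\mid X)\ge G_\vee(t)$ whenever $\xi\neq0$. Define $\psi=\xi/\{2P(A\mid X)\}$ on $A$ and $\psi=0$ elsewhere. By (F3), $\sigma_*^2\le\E[\psi^2]\le1/\{6G_\vee(t)\}$. Thus $e(P)\le G_\wedge(t')/G_\vee(t)$, which tends to $J(t)$ as $t'\uparrow t$.

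For the last assertion, $e(P)\le1$ by (F3) and \eqref{eq:if}. Furthermore, $J_*=1$ holds if and only if $P(C_\wedge<t\le C_\vee)=0$ for all $t\in(0,\tau)$. This is equivalent to $\min(C_1,\tau)=\min(C_2,\tau)$ almost surely. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:rmst}}

By assumption, there is a $t\in(0,\tau)$ with $G_\vee(t)>G_\wedge(t)$. Let $X_1$ and $X_2$ each be uniformly distributed on $\{t,\tau\}$. Let them be independent with probability $\eta\in(0,1)$ and identical otherwise. This distribution belongs to $\Pfr$: the frailty records which of the two cases occurs and, in the second case, the common value.

With $\widehat p_j$ as in Section~\ref{app:sharp}, the Kaplan--Meier estimator of the $j$th RMST equals $\tau-(\tau-t)\widehat p_j$ with probability tending to one. The correlation between $X_1$ and $X_2$ is $1-\eta$. The estimated difference therefore has the asymptotic variance
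\[
\frac{(\tau-t)^2}{4}\left\{\frac1{G_1(t)}+\frac1{G_2(t)}-\frac{2(1-\eta)G_\wedge(t)}{G_1(t)G_2(t)}\right\}
\ \ge\ \frac{(\tau-t)^2}{4}\,\frac{G_\vee(t)-G_\wedge(t)}{G_1(t)G_2(t)} .
\]
The lower bound is positive and does not depend on $\eta$.

On the other hand, $\psi=(X_2-X_1)1\{C_\wedge\ge t\}/G_\wedge(t)$ is a function of $O$ with $\E[\psi\mid X]=X_2-X_1$. By (F3), applied to $X_2-X_1$ in place of $W$, the variance bound is at most $\E[\psi^2]=\eta(\tau-t)^2/\{2G_\wedge(t)\}$. Letting $\eta\to0$ completes the proof. \hfill\qed

\end{document}
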